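# Which Causal Diagrams Admit a Two-Sample Test?

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted two-sample tests aim to detect a treatment effect in data distorted by confounding and selection bias. Identification theory tells us when the effect is determined by the observed distribution, but not when a finite sample can establish its significance. We give two complete graphical criteria for this problem. The first covers every causal diagram, and every choice of which mechanisms are assumed smooth in which arguments. A valid and consistent test exists if and only if the effect is identifiable in a second diagram, in which the fine detail of each continuous variable is hidden. In that case a weighted kernel test suffices. The second criterion makes no smoothness assumption and includes selection bias explicitly. With continuous covariates and pairwise confounders, it determines whether any valid test has power against any alternative. Both criteria can be checked in polynomial time.

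## 1 Introduction

The two-sample problem for a treatment asks whether an outcome would have the same distribution if everyone were treated as if no one were. Bellot and van der Schaar [2] proposed to answer it from biased samples by reweighting the maximum mean discrepancy (MMD) [10]. They assume that the recorded covariates block every spurious path, and they caution that hidden confounders or a different causal structure can invalidate the test. For which structures, then, does some valid test exist? A natural guess is that the effect must be identifiable and that this is enough. Depending on what is asked of the test, either half of the guess can fail.

As an illustration, consider an agency that evaluates a training course. Enrolment $T$ and later earnings $Y$ share an unrecorded cause, but the course acts only through a continuous skill score $M$. The effect is identified by the front-door formula. Yet without further assumptions, no valid test rejects with probability above its level, however large the effect. Now suppose that the agency records a side effect of the course instead, one that shares a separate unrecorded cause with enrolment. The effect is no longer identified, but a valid test can detect it for some distributions, with no smoothness assumption.

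Two literatures bear on this example. The first provides complete algorithms for *identification* from an exactly known distribution [23, 12, 20], with extensions to selection bias [1, 4]. The second proves that particular statistical problems are *impossible* without smoothness, notably adjustment for a continuous confounder [17] and conditional independence testing [19]. To our knowledge, no criterion has connected them for general diagrams.

**Contributions.** Theorem 1 determines, for an arbitrary diagram, exactly which combinations of smoothness assumptions on its mechanisms permit a valid and consistent test. If all mechanisms are smooth, the criterion is ordinary identifiability. If none is, the effect must be identifiable after every continuous covariate is hidden. The cases in between describe all the ways in which smoothness of one mechanism can substitute for smoothness of another. Theorem 2 drops the demand for consistency and classifies diagrams with selection bias by whether any power at all is possible.

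## 2 Background

A causal diagram $G$ is a directed acyclic graph with observed vertices $V$ and some hidden roots. We write $u\leftrightarrow v$ for a hidden common parent, and $\mathrm{pa}(v)$ includes hidden parents. Each observed variable is either *discrete*, with finitely many and at least two values, or *continuous*, with values in $[0,1]$. The treatment $T$ is a binary variable or a set of binary variables. The potential outcome $Y^t$ is the value of $Y$ when all treatments are set to $t$. We test

$$\mathcal H_0: P_{Y^1}=P_{Y^0}\quad\text{versus}\quad \mathcal H_1: P_{Y^1}\neq P_{Y^0}\tag{1}$$

from $n$ independent observations of $V$. Until Section 4, $G$ describes the population that is sampled. In the setting of [2], for instance, study participants follow the diagram $X\to T\to Y$, $X\to Y$.

A *model* gives the hidden roots arbitrary independent distributions. It gives each $v\in V$ a *mechanism* $p_v(v\mid\mathrm{pa}(v))$, which is a positive density with respect to the uniform distribution. A *slot* is a pair $(v,u)$ in which $u\in\{v\}\cup\mathrm{pa}(v)$ is an observed continuous variable. The analyst declares each slot *regular* or *rough*. If $(v,u)$ is regular then, with the other arguments held fixed,

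$$|\log p_v(\dots,u,\dots)-\log p_v(\dots,\tilde u,\dots)|\le L|u-\tilde u|^\beta\tag{2}$$

for known $L>0$ and $\beta\in(0,1]$. Nothing is assumed about rough slots or about dependence on hidden parents. We write $\mathcal M$ for the resulting class of models.

A test is *valid* if it rejects with probability at most $\alpha\in(0,1)$ for every $n$ and every null model. It is *consistent* if its power tends to one under every alternative.

### 2.1 Preliminaries on identification

The *latent projection* of a graph onto its observed vertices has an edge $u\to v$ whenever a directed path from $u$ to $v$ has only hidden interior vertices. It has an edge $u\leftrightarrow v$ whenever a path $u\leftarrow\cdots\leftarrow\xi\to\cdots\to v$ has only hidden interior vertices. A *district* is a connected component under bidirected edges.

Let $A$ consist of $Y$ and the observed vertices with a directed path to $Y$ that contains no treatment. The following criterion is due to [23, 12, 20]; see [16] for general hidden variables. The effect of $T$ on $Y$ fails to be identifiable if and only if the latent projection contains sets $H\subsetneq C$ such that:

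- $H$ is a district of the subgraph on $A$;
- $C$ is connected by bidirected edges;
- every vertex of $C$ has a directed path within $C$ to $H$.

Following [20], we call such a pair a *hedge*. Its existence can be decided in polynomial time.

## 3 A Criterion for Consistent Testing

A finite sample shows how variables depend on each other only down to some resolution. Finer detail behaves like an unobserved variable. It influences the mechanisms that are rough in it. It can also carry information from upstream, if the variable's own density is rough. The following construction records both possibilities.

**Definition 1** (Rounded diagram). For each continuous $u\in V$, add a hidden vertex $u'$. For $v\in V$, let

$$\mathrm{In}(v)=\mathrm{pa}(v)\cup\{u': u\in\mathrm{pa}(v),\ (v,u)\text{ is rough}\}.$$

Let $G^+$ be the graph in which $v$ has parents $\mathrm{In}(v)$, and $v'$ has parents $\mathrm{In}(v)$ if $(v,v)$ is rough and no parents otherwise. The *rounded diagram* $G^\sharp$ is the latent projection of $G^+$ onto $V$.

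**Theorem 1** (Consistent testability). *For every diagram and every choice of regular slots, the following statements are equivalent.*

1. *The effect of $T$ on $Y$ is identifiable in $G^\sharp$.*
2. *There is a valid and consistent test of (1) over $\mathcal M$.*
3. *There is a consistent test whose rejection probability has limit superior less than one under each null model in $\mathcal M$.*

*If statement 1 fails, then statement 3 fails even among models whose mechanisms are continuous and uniformly within any prescribed distance of the constant $1$.*

*Proof.* All proofs are in the Supplement.

Statement 3 is weaker than pointwise asymptotic level $\alpha$, so settling for asymptotic guarantees does not enlarge the set of testable diagrams. By the last sentence, neither does assuming strong overlap.

### 3.1 A weighted kernel test

Let $k\le1$ be a characteristic kernel, such as the Gaussian kernel, and let MMD denote the distance between the embeddings of $P_{Y^1}$ and $P_{Y^0}$. Discard the non-ancestors of $Y$. Round every other continuous variable, except $Y$ itself, to a grid of width $2^{-j}$. This assigns observation $i$ to one of $m_j$ cells $x_i$. Write $n_x$ for the cell counts and $\hat q$ for the empirical cell probabilities.

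If the effect is identifiable in $G^\sharp$, its identification formula has the form

$$P_{Y^t}=\sum_x\pi_t(x;q)\,P(Y\in\cdot\mid x),\tag{3}$$

where the coefficients $\pi_t\ge0$ depend only on the cell probabilities $q$. Define

$$\widehat{\mathrm{WMMD}}_j^2=\sum_{i,l}w_iw_l\,k(y_i,y_l),\qquad w_i=\frac{\pi_1(x_i;\hat q)-\pi_0(x_i;\hat q)}{n_{x_i}}.$$

**Proposition 1** (Deviation bound). *Suppose the effect is identifiable in $G^\sharp$. There is a constant $\kappa$, depending only on $|V|$, with the following property. Let*

$$r_j=\kappa\left(L2^{-j\beta}+\sqrt{\frac{\log(3m_j2^jn/\alpha)}{\min_xn_x}}\right).$$

*Under every model in $\mathcal M$, with probability at least $1-\alpha/n$, we have $|\widehat{\mathrm{WMMD}}_j-\mathrm{MMD}|\le r_j$ for all $j\ge1$ with $r_j\le1$.*

The test rejects if $r_j\le1$ and $\widehat{\mathrm{WMMD}}_j>r_j$ for some $j$. Its validity needs no bound on overlap. If the observed density is bounded below and $p$ variables are rounded, it detects discrepancies of order $(\log n/n)^{\beta/(2\beta+p)}$. We do not claim that this rate is optimal.

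### 3.2 What if no mechanism is smooth?

**Corollary 1.** *If every slot is rough, a valid and consistent test exists if and only if the effect is identifiable when all continuous variables other than $Y$ are treated as hidden.*

In particular, ignorability and overlap do not suffice when the confounder is continuous. Over that class, no method of estimating weights and thresholds gives both pointwise asymptotic level and consistency, which is the guarantee sought in Theorem 2 of [2].

## 4 Testing under Selection Bias without Smoothness

A test that misses some alternatives may still be useful. We now ask whether any power is possible, and we represent recruitment by a binary sink $S$. Throughout this section:

- $T$ is a single binary variable and an ancestor of $Y$, and all other observed variables are continuous;
- each hidden root has two children;
- $S$ has only observed parents, possibly none, and is not a descendant of $Y$.

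A model is now any system of measurable equations $v=f_v(\mathrm{pa}(v),\varepsilon_v)$ with independent noises and hidden roots. We require only that $P(V\mid S=1)$ has a density and that both treatment groups occur. The data are drawn from this distribution, and (1) refers to the potential outcomes of participants.

A *source* is a hidden root or a noise variable. Its *reach* is the set of vertices in $V\cup\{S\}$ to which it has a directed path that does not continue past $T$. Let $B\subseteq V$ be the set of variables that share a reach with $S$. Call a subset of $V$ *linked* if it is contained in a reach or in $B$. Let $D\subset V$ be the set of proper descendants of $T$, and let

$$N=\{v\ne T:\{T,v\}\text{ is linked}\}.$$

There are three obstructions to testing.

- **(a)** Every linked set containing $T$ remains linked when $Y$ is added.
- **(b)** $Y\in N$, the set $N$ is linked, and either $S$ is a descendant of $T$ or $(N\setminus D)\cup\{T,Y\}$ is linked.
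- **(c)** $S$ is a descendant of $T$, and either $Y\in B$, or both $T\in B$ and $Y\in N$.

**Theorem 2** (Trichotomy).

1. *If an obstruction holds, every valid test has power at most $\alpha$ against every alternative, for every $n$. This remains true if validity is required only under models with positive mechanisms in which $Y^1=Y^0$ for every individual.*
2. *If no obstruction holds and $Y\notin N$, the unweighted MMD permutation test is valid and consistent.*
3. *If no obstruction holds and $Y\in N$, no valid test is consistent, but some valid test has power tending to one against some alternative.*

Each obstruction lets the outcome anticipate the treatment without being affected by it. In (a), every relevant cause of $T$ also reaches $Y$. In (b), the same data can be generated by drawing $T$ before the variables confounded with it. In (c), the outcome guesses $T$ and recruitment discards the wrong guesses. Unlike Theorem 1, part 1 uses null models with no uniform bound on overlap.

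## 5 Relationships to Hardness Results and Other Tests

For a single confounder, Theorem 1 says that either the treatment mechanism or the outcome mechanism must be smooth. This is the pattern found by Robins and Ritov [17] for estimation. It also appears in doubly robust kernel tests [15] and in binned tests of conditional independence [13]. Theorem 1 gives the corresponding pattern for every diagram.

**Related work.** Shah and Peters [19] showed that conditional independence admits no test with nontrivial power. We borrow their device of hiding information in trailing digits. Pointwise testability of conditional independence is studied in [3, 22], and our diagonal argument is in the tradition of [5]. The gap between identifiability and estimability is emphasized in [14]. Sufficient graphical conditions for testing a causal null under outcome-dependent sampling appear in [6].

Several other tools are also borrowed. The spanning-tree construction in Supplement A.2 adapts those of [20, 8], and the stability of identification formulas is studied in [9]. Supplement B uses the common ancestor principle [21] and one step of the inflation technique [24]. Obstructions (a) and (b) are related to equivalence rules for latent variable graphs in [11, 7].

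## 6 Examples

Table 1 applies both theorems to standard diagrams with continuous covariates.

| Diagram | Identifiable | Regular slots needed for a consistent test | Any power without smoothness |
|---|---|---|---|
| Back-door: $X\to T\to Y$, $X\to Y$ | yes | $(T,X)$ or $(Y,X)$ | no |
| Front-door: $T\to M\to Y$, $T\leftrightarrow Y$ | yes | $(M,M)$ or $(Y,M)$ | no |
| Napkin: $W\to Z\to T\to Y$, $T\leftrightarrow W\leftrightarrow Y$ | yes | one of $(W,W),(Z,W)$ and one of $(Z,Z),(T,Z)$ | no |
| Instrument: $Z\to T\to Y$, $T\leftrightarrow Y$ | no | no choice suffices | yes |
| Side effect: $W\leftarrow T\to Y$, $W\leftrightarrow T\leftrightarrow Y$ | no | no choice suffices | yes |

Table 1: Identifiability and testability.

**Roughness can act through a discrete confounder.** Let $Z$ be binary with $Z\to T\to Y$ and $Z\to Y$. Add continuous variables $X_1,X_2$ with $T\leftarrow X_1\to Z\leftarrow X_2\to Y$. Neither is a parent of both $T$ and $Y$. If all slots are rough, however, $G^\sharp$ contains $T\leftrightarrow Z\leftrightarrow Y$, and no valid test is consistent. Making any one of $(T,X_1)$, $(Z,X_1)$, $(Z,X_2)$, $(Y,X_2)$ regular restores consistent testing.

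**Selection can remove all power.** The recruitment diagram $T\to S\leftarrow X\to Y$, $T\to Y$ that motivates [2] satisfies (c). An instrument retains some power when recruitment depends on $T$ alone, or on $Z$ alone. It retains none when recruitment depends on both.

## 7 Conclusions

We have characterized the causal diagrams and smoothness assumptions under which a treatment effect can be tested consistently. For diagrams with selection bias and no smoothness, we have characterized when it can be detected at all. We have not determined optimal separation rates. It also remains open to add an explicit selection vertex to Theorem 1, and to extend Theorem 2 to discrete covariates, larger hidden common causes or outcome-dependent selection.

## Supplement

We use the following fact in both parts. Suppose that uniformly bounded densities converge *weakly*, meaning against every integrable function. Then so do their $n$-fold products, because sums of product functions are dense in $L^1$. The rejection probability of any fixed test therefore converges.

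## A Proofs for Section 3

Hedges involve only ancestors of $Y$. Other variables can be discarded by a test and made independent and uniform in a counterexample. We may thus assume that every vertex is an ancestor of $Y$.

### A.1 Proof of Proposition 1

**The formula.** Order $V$ topologically, so that $Y$ is last. Write $Q[W]$ for the law of $W$ when all other observed variables are set by intervention. The algorithm of [23] starts from $Q[V]=q(x)P(dy\mid x)$ and uses two rules. It sums $Q[W]$ down to an ancestral subset of $W$, or it passes to a district $W_0$ of $W$ by

$$Q[W_0]=\prod_{v\in W_0}Q[W_{\le v}]/Q[W_{<v}].$$

If there is no hedge, it reaches each district $H$ of $A$ in at most $2|V|$ steps. Then $P_{Y^t}=\sum_{A\setminus Y}\prod_HQ[H]$, with $T=t$ and any remaining arguments fixed.

Since $Y$ is last, no denominator involves $y$, and at most one factor of each product does. By induction the result has the form (3), with $\pi_t$ built from $q$ by sums, products and quotients.

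Sums of nonnegative terms preserve a multiplicative error $e^{\pm\eta}$, while products and quotients add the exponents. Changing $q$ by factors within $e^{\pm\eta}$ therefore changes $\pi_t$ by factors within $e^{\pm c\eta}$. Here and in the rest of this proof, constants depend only on $|V|$, and not on the number of cells.

**Rounding.** Fix $j$ and modify the model as follows. In each regular slot $(v,u)$ with $u\ne v$, replace $u$ by the midpoint of its grid interval. If $(v,v)$ is regular and $v\ne Y$, average $p_v$ over each grid interval of $v$. By (2), the observational and interventional densities change by factors within $e^{\pm\eta}$, where $\eta=|V|^2L2^{-j\beta}$.

Represent each continuous $v\neq Y$ by its grid interval and its position $v'$ within that interval. If $(v,v)$ is regular, this position is now independent uniform noise. The modified model thus factorizes according to $G^+$, with an extra edge $v\to v'$ whenever $(v,v)$ is rough. These edges do not change the latent projection, because every child of $v'$ is already a child of $v$. Hence (3) holds exactly in the modified model, and its coefficients there sum to one.

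**Sampling.** Put $\ell=\log(3m_j2^jn/\alpha)$. Let $\mu_x$ be the embedding of $P(Y\in\cdot\mid x)$ and $\hat\mu_x$ its empirical version. The inequalities of Bernstein and McDiarmid give, for each cell,

$$|n_x-nq(x)|\le\sqrt{2nq(x)\ell}+\ell,\qquad\|\hat\mu_x-\mu_x\|\le\frac{1+\sqrt{2\ell}}{\sqrt{n_x}},$$

except with probability $3e^{-\ell}$. Summed over all cells and all $j$, the failure probability is at most $\alpha/n$.

Let $\rho=\eta+(\ell/\min_xn_x)^{1/2}$. Suppose these bounds hold and $\rho$ is below a small constant. Then $\hat q$ is within a factor $e^{\pm O(\rho)}$ of its counterpart in the modified model, and hence so is $\pi_t(\cdot;\hat q)$. Each $\hat\mu_x$ is within $O(\rho)$ of its counterpart. Thus $\sum_x\pi_t(x;\hat q)\hat\mu_x$ is within $O(\rho)$ of the embedding of $P_{Y^t}$. Taking $\kappa$ large proves the claim. ∎

### A.2 An invisible change of the effect

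Suppose $G^\sharp$ has a hedge $H\subsetneq C$. The set $A$ is the same in $G$ and $G^\sharp$. The set $C$ contains a treatment, since otherwise $C\subseteq A$ and so $C=H$. In particular, some treatment $T_0$ has a child in $A$ in the graph $G$.

Let the hidden roots be uniform on $[0,1]$. A *polynomial* is a function that is a trigonometric polynomial in the continuous and hidden variables for each value of the discrete ones. Define the submultiplicative norm

$$\|g\|_v=\sup|g|+\sum_{u:\,(v,u)\text{ regular}}\sup|\partial_ug|.$$

Mechanisms with $\|p_v-1\|_v$ sufficiently small satisfy (2).

**The base model.** For each $v\in V$, fix a polynomial $e_v(v)$ with mean zero and mean square one. Take it nowhere zero if $v$ is discrete, and let $e_{T_0}=2T_0-1$. For each $u\in(A\setminus Y)\cup\{T_0\}$, choose a child $s(u)\in A$ in $G$. For $v\in A$, put

$$\psi_v=e_v\prod_{u:\,s(u)=v}e_u.$$

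The base model has $p_v=1+\epsilon\psi_v$ for $v\in A\setminus H$ and $p_v=1$ otherwise, where $\epsilon>0$ is small. For any mechanisms $p$, define

$$I(p)=\int\prod_{v\notin T}p_v,\qquad J(p)=\int\prod_{v\in H}\psi_v\prod_{v\notin H\cup T}p_v.$$

The treatments are set to $t$, and the integrals are over all remaining variables except $Y$. Thus $I(p)$ is the density of $Y^t$.

For $W\subseteq A$, the integral of $\prod_{v\in W}\psi_v$ vanishes unless $u\in W\Leftrightarrow s(u)\in W$ for every $u\in A\setminus Y$. This forces $W=\emptyset$ or $W=A$. In the base model, therefore,

$$I=1,\qquad J=\epsilon^{|A\setminus H|}(2t-1)\,e_Y(y).\tag{4}$$

**Lemma 1.** *There is a constant $c$ with the following property. Let $p$ be polynomial mechanisms with $\|p_v-1\|_v\le1/2$, and let $|\delta|\le 1$ satisfy $c|\delta|^{1/|V|}<1/2$. For all large integers $M$, there are polynomial mechanisms $p^M$ such that:*

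1. *$\|p_v^M-p_v\|_v\le c|\delta|^{1/|V|}$;*
2. *$I(p^M)=I(p)+\delta J(p)$ and $J(p^M)=J(p)$;*
3. *the observed density of $p^M$ converges weakly to that of $p$ as $M\to\infty$.*

*Proof.* We build $p^M$ from finitely many *patterns*. A pattern has a core $K\in\{H,C\}$ and the following ingredients:

- for each $v\in K$, a polynomial $a_v$ in $v$ and its parents that has mean zero in $v$;
- for each $v\in K\setminus H$, a polynomial $b_v$ in $v$ alone.

**Factors of a pattern.** In $G^\sharp$, choose a bidirected spanning tree of $K$. For each $v\in K\setminus H$, also choose a directed edge from $v$ into $K$. Represent each chosen edge by a path in $G^+$ with hidden interior.

Give each interior vertex of each path its own *wave* $\sqrt2\cos(2\pi M^i\xi)$. The variable $\xi$ is $u$ if the vertex is $u'$, and is the vertex itself if it is a hidden root of $G$. All waves, across all paths and patterns, have different exponents $i\ge1$.

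Call $v$ the *owner* of $v$ and $v'$. Start with the factor $\chi_v=a_v$ for $v\in K$, and with $\chi_v=p_v$ for any other owner of the head of a path edge. Then, for each edge of each path, multiply the factor of the head's owner by:

- the tail's wave if the tail is hidden, or $b_u$ if the tail is an observed vertex $u$;
- the head's wave, if the head is hidden.

The resulting factors have three properties.

First, $\chi_v$ depends only on $v$ and $\mathrm{pa}(v)$. By Definition 1, its waves occur only in rough slots or hidden arguments. Hence $\|\chi_v\|_v$ is bounded independently of $M$.

Second, $\chi_v$ has mean zero in $v$ for large $M$. If it contains waves in $v$, each occurs once, and they make the integral vanish. Otherwise $v\in K$, and $\chi_v$ depends on $v$ only through $a_v$.

Third, every wave occurs exactly twice in the product of all the factors, and the factors are connected through shared waves. Any nonempty proper subset of the factors therefore contains some wave exactly once.

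**Choice of patterns.** In every pattern take $a_v=\psi_v$ for $v\in H$. Use one pattern with core $H$, and give it weight $\delta$.

For each $v\in C\setminus H$, form a list of pairs $(a_v,b_v)$. It contains $(p_v-1,\,1)$. If $v$ is discrete, it also contains $(e_v,1/e_v)$. If $v$ is continuous, it also contains $(\cos2\pi v,\cos2\pi v)$ and $(\sin2\pi v,\sin2\pi v)$. In both cases

$$\sum a_vb_v=p_v.\tag{5}$$

For each way of choosing one pair from every list, use a pattern with core $C$ and weight $-\delta$.

Scale the factors of each pattern by constants of equal absolute value whose product is its weight. Let $p_v^M$ be $p_v$ plus all scaled factors belonging to $v$. The first two properties show that these are mechanisms and prove claim 1.

**Expansion.** Expand $\prod_vp_v^M$, and write each squared wave as $1+\cos(4\pi M^i\xi)$. A nontrivial combination of distinct powers of $M$, with integer coefficients between $-2$ and $2$, diverges as $M\to\infty$. Every term that still contains an oscillation therefore tends weakly to zero. For large $M$ it also integrates to exactly zero over the oscillating variable, which is never $Y$ or a treatment.

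By the third property, a surviving term uses either all or none of the factors of each pattern. It can use at most one pattern, because every core contains $H$. The pattern with core $H$ contributes

$$\delta\prod_{v\in H}\psi_v\prod_{v\notin H}p_v.\tag{6}$$

By (5), the patterns with core $C$ together contribute the negative of (6). This proves claim 3.

In $I(p^M)$ the treatment mechanisms are absent. Since $C$ contains a treatment, no pattern with core $C$ survives. The pattern with core $H$ has factors only at vertices of $H$ and at continuous vertices, so it survives and adds $\delta J(p)$. In $J(p^M)$ the mechanisms of $H$ are absent, so no pattern survives. This proves claim 2. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**1 implies 2.** The test of Section 3.1 is valid by Proposition 1. Under an alternative, $\mathrm{MMD}>0$. All cells have positive probability, so $r_j\to\kappa L2^{-j\beta}$ in probability for each $j$. Choosing $j$ with this limit below $\min(1,\mathrm{MMD}/2)$ proves consistency.

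**2 implies 3.** This is immediate.

**3 implies 1.** Suppose there is a hedge, and consider any consistent test. Choose $\epsilon$ and positive numbers $\delta_i$ with $\epsilon+\sum_i\delta_i^{1/|V|}$ small. Every model below then lies in $\mathcal M$ and is as close to uniform as prescribed. Starting from the base model, perform these steps for $i=1,2,\dots$

1. Apply Lemma 1 with $\delta_i$. By (4), the result is an alternative.
2. Choose $n_i>n_{i-1}$ at which the test has power above $1-2^{-i}$ against this alternative.
3. Apply Lemma 1 with $-\delta_i$. This restores $I=1$.

In each application, take $M$ so large that the rejection probabilities at all sample sizes chosen so far change by less than $2^{-i}$.

The mechanisms converge in norm to continuous mechanisms with $I=1$, which form a null model. Under it, the test rejects at sample size $n_i$ with probability at least $1-4\cdot2^{-i}$. So statement 3 fails. ∎

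**Corollary 1.** Let $V_0$ consist of $Y$ and the discrete variables, and let $G_0$ be the latent projection of $G$ onto $V_0$. When all slots are rough, every path through continuous variables has a copy through their hidden versions. Hence $G_0$ is both the latent projection of $G^\sharp$ onto $V_0$ and the subgraph of $G^\sharp$ induced on $V_0$. Identifiability in a latent projection implies identifiability in the whole graph, which in turn implies identifiability in an induced subgraph. ∎

## B Proof of Theorem 2

### B.1 Reduction to finite alphabets

A *relay model* has independent sources indexed as in $G$. Each vertex of $V\cup\{S\}$ is a finite-valued function of the sources that reach it. A proper descendant of $T$ may also use $T$. The *law* of the model is that of $V$ given $S=1$. By substituting the structural equations, every discretization of a model is a relay model.

A *guess* $\tilde T$ is a binary function of the sources that reach $Y$. A law is *imitable* if it is a limit of laws of relay models that have guesses with $P(\tilde T\ne T\mid S=1)\to0$.

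A relay model with finite sources can be *encoded* as a model on $G$. Each continuous variable stores its relay value as one of several equal cells of $[0,1]$. It also carries a message, listing the sources that reach it and, if it is a descendant of $T$, the value of $T$. To store one of $K$ messages, split each cell into $MK$ equal intervals and label them cyclically. Draw the variable uniformly from the intervals with the right label. Every vertex can then read what it needs from its parents. As $M\to\infty$, the observed density stays bounded and converges weakly to the histogram of the relay law.

**Lemma 2.**

1. *If every dyadic discretization of an observed law $P$ is imitable, then no valid test has power above $\alpha$ at $P$. Validity under the null models described in Theorem 2(1) suffices.*
2. *Suppose a relay model with finite sources has a law $Q$ that is not imitable, and that $T=\tau(Y)$ under $Q$ for some binary function $\tau$. Then some valid test has power tending to one at the encoded model.*

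*Proof.* (1) Fix $n$ and the test. Choose a grid whose histogram is close to $P$ in total variation. Choose a relay model that nearly has this discretized law and has a nearly correct guess.

Let $Y$ and its descendants use $\tilde T$ in place of $T$, and omit $T$ from their messages. They are reached by all the sources of $Y$, and $S$ is not among them. The law thus changes by at most $P(\tilde T\ne T\mid S=1)$.

Approximate the sources by finite partitions and encode the model. To make all mechanisms positive, replace each vertex, with small probability, by an independent uniform value. The part of a message that lists sources never depends on $T$, so $Y^0=Y^1$. The test therefore rejects with probability at most $\alpha$. Now let $M\to\infty$, and then let the approximation errors tend to zero.

(2) Suppose that the discretized laws of some null models converge to $Q$. Take $\tilde T=\tau(Y^0)$, which is a guess. With all probabilities conditional on $S=1$, we have $P(\tilde T=1,T=0)\to0$. By $\mathcal H_0$,

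$$P(\tilde T=1)=P(\tau(Y^1)=1)\ge P(T=1)-o(1).$$

Hence $P(\tilde T\ne T)\to0$, which would make $Q$ imitable.

So all discretized null laws are at total variation distance at least some $\gamma>0$ from $Q$. Reject when $n\ge n_0$ and the empirical law is within $\gamma/2$ of $Q$. For a suitable $n_0$, Hoeffding's inequality gives validity and power tending to one. ∎

### B.2 Removing the selection vertex

A *network* has one independent source for each maximal linked set, seen by the members of that set. Each variable is a finite-valued function of the sources it sees. Members of $D$ may also use $T$. If $S$ is a descendant of $T$, so may members of $B$. A guess is a function of the sources seen by $Y$. The *arms* of a law are its conditional laws given $T=0$ and $T=1$.

**Lemma 3.** *If $S$ is not a descendant of $T$, relay models and networks give the same laws of $(V,\tilde T)$. If $S$ is a descendant of $T$ and $T,Y\notin B$, they give the same pairs of arms, and a relay model can combine the arms in any positive proportions.*

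*Proof.* Start from a relay model and let $U_B$ collect the sources that reach $S$. In the first case, conditioning on $S=1$ only changes the law of $U_B$, which we treat as one source for $B$.

In the second case, $U_B$ is independent of $T$ and of the other sources. Given $S=1$ and $T=t$, it has some law $\lambda_t$ and remains independent of the other sources. Those keep their law given $T=t$. Give $B$ one draw from each $\lambda_t$, and let its members use the draw indexed by $T$. The guess is unaffected because $Y\notin B$. In both cases, assign each source to a maximal linked set containing the variables it reaches.

Conversely, start from a network. Only the source for $B$, and the use of $T$ by members of $B$, need to be simulated. Let every source that reaches $S$ propose a value for the source of $B$, which we may take to be finite (see below). One proposal has the desired law and the others are uniform. Set $S=1$ only if they all agree. In the second case, each proposal also includes a uniform bit, which $S$ requires to equal $T$. Finally, $S$ accepts with a probability that depends on $T$. ∎

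For fixed finite alphabets, the sources of a network can be taken to have finite ranges of bounded size [18]. To allow dependence on $T$, apply that result to each variable's pair of responses to $T=0,1$. In particular, the set of network laws is compact.

We also use an elementary consequence of independence.

**Common source principle.** If a random variable is almost surely a function of each of several subfamilies of independent sources, then it is a function of the sources common to them all.

### B.3 Proof of part 1

By Lemma 2, it suffices to show that every relay law with both arms present is imitable.

**Obstruction (c).** If $Y\in B$, add a fair bit $\tilde T$ to a source that reaches both $Y$ and $S$. Let selection also require $\tilde T=T$. The law is unchanged.

Otherwise $T\in B$, $Y\in N$ and $Y\notin B$. Add a fair bit $\tilde T$ to a source that reaches $T$ and $Y$. Add a fair bit $b$ to a source that reaches $T$ and $S$. Redefine the treatment to be $b$ if the original treatment, $\tilde T$ and $b$ all agree, and to be $1-b$ otherwise. Let selection also require that the new treatment equal $b$. This event has probability $1/4$ independently of the original sources, so the law is unchanged. On it, the guess is correct.

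Now assume (c) fails. Both (a) and (b) imply $Y\in N$, so Lemma 3 applies and we may work with networks.

**Obstruction (a).** Every source seen by $T$ is seen by $Y$, so $T$ is itself a guess.

**Obstruction (b).** Let $U_T$ collect the sources seen by $T$. Apart from $T$, only members of $N$ use them. Since $N$ is linked, we may instead give $N$ two common draws, from the laws of $U_T$ given $T=0$ and given $T=1$. It remains to tell each member which draw to use.

If $(N\setminus D)\cup\{T,Y\}$ is linked, generate $T$ afresh from a source seen by this set. Every member of $N$ then knows $T$, and $T$ is a guess.

If instead $S$ is a descendant of $T$, add an independent Bernoulli$(\epsilon)$ flag to every source seen by $T$. Let $T=1$ exactly when all flags are on. Each member of $N$ uses draw $1$ exactly when all the flags it sees are on, and $Y$ guesses by the same rule. Given $T=1$, all members are correct. Given $T=0$, all are correct with probability tending to one as $\epsilon\to0$. By Lemma 3, selection restores the desired proportions of the arms. ∎

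### B.4 Proof of part 2

Let $Y\notin N$, and suppose (c) fails. If $S$ is not a descendant of $T$, then $T$ and $Y$ share no source even after those reaching $S$ are merged. If $S$ is a descendant of $T$, then $Y\notin B$, so the sources that reach $Y$ are independent of $(T,S)$.

In either case $(Y^0,Y^1)$ is independent of $T$ given $S=1$. So (1) is an ordinary two-sample problem, for which the MMD permutation test is valid and consistent. ∎

### B.5 Proof of part 3

Here $Y\in N$ and (c) fails, so Lemma 3 applies.

Consider an alternative in which $T$ is a fair coin that is copied along a directed path to $Y$. Its discretizations are imitable, since the coin can be placed in a source seen by $T$ and $Y$. By Lemma 2(1), no valid test is consistent.

It remains to find a network law $Q$ that is not imitable and in which $Y$ reports $T$. Call a network *null* if $T$ almost surely equals a guess. By Lemma 3 and compactness, an imitable $Q$ satisfies the following.

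- If $S$ is not a descendant of $T$, then $Q$ is the law of a null network.
- If $S$ is a descendant of $T$, then either a null network with $0<P(T=1)<1$ has the arms of $Q$, or one arm of $Q$ is the law of a network with constant $T$.

In a null network, let $U$ collect the sources seen by both $T$ and $Y$, and let $\Omega$ collect the others. By the common source principle, $T$ is a function of $U$.

**A graphical reduction.** We claim that one of the following holds.

- **(i)** Some $w\in N$ has $\{T,Y,w\}$ unlinked.
- **(ii)** There are a proper ancestor $z$ of $T$ and a vertex $w$ such that $\{T,z,w\}$ and $\{T,Y,z\}$ are linked, but $\{Y,z,w\}$ is not.

Since (a) fails, some maximal linked set $F$ contains $T$ but not $Y$. If $F=B$, then $S$ is not a descendant of $T$. Any parent $w$ of $S$ then lies in no maximal linked set except $B$, which gives (i).

Otherwise $F$ is the reach of a source with one or two children. A maximal linked set that contains a vertex other than $T$ also contains its observed children. So the children of this source, together with $T$ and $Y$, are unlinked. Since $\{T,Y\}$ is linked, at least one child differs from $T$. If exactly one does, (i) holds.

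If two do, call them $z$ and $w$, where $z$ is an ancestor of $T$. Every maximal linked set containing $z$ contains $T$, so $\{Y,z,w\}$ is unlinked. If $\{T,Y,z\}$ is linked we have (ii), and otherwise we have (i). This proves the claim.

In the three cases below, variables that are not mentioned are constant.

**Case 1: (ii) holds.** Let $T,z,w$ share a uniform nonzero vector $a\in\mathbb F_2^2$. Let $T,Y,z$ share an independent uniform vector $b\in\mathbb F_2^2$. Define $Q$ by

$$T=\langle a,b\rangle,\qquad z=(a,b),\qquad w=a,\qquad Y=(b,T).$$

The vertex $z$ cannot use $T$ in any network. Indeed $z\notin D$, and if $S$ is a descendant of $T$, then $T\notin B$ implies $z\notin B$.

In a null network, or one with constant $T$, the variable $Y$ is also a function of its own sources. Hence $b$ is a function of sources common to $z$ and $Y$, none of which is seen by $w$. With constant $T$ this makes $a$ and $b$ independent, which is false in both arms of $Q$.

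In a null network, let $a_0,a_1$ be the responses of $w$ to $T=0,1$. They are independent of $b$, which takes all four values. So almost surely every $b$ satisfies $\langle a_0,b\rangle=0$ or $\langle a_1,b\rangle=1$. Distinct nonzero vectors in $\mathbb F_2^2$ are linearly independent, so this forces $a_0=a_1$.

Thus $a$ is a function of sources common to $z$ and $w$, none of which is seen by $Y$. Hence $a$ is independent of $(b,T)$, which is again false.

**Case 2: (i) holds and $N$ is unlinked.** Let $m=|N|\ge2$. Each $v\in N$ shares with $T$ an independent variable $x_v\in\{0,1,2\}$, with $P(x_v=1)=\epsilon^m$ and $P(x_v=2)=\epsilon$. It reports $x_v$, and $Y$ also reports $T$. Set $T=0$ if all the $x_v$ equal $2$, or if some but not all of them equal $1$. Set $T=1$ otherwise.

Given $T=1$, the indicators $\mathbf 1\{x_v=1\}$ all equal one nonconstant bit. Given $T=0$, the indicators $\mathbf 1\{x_v=2\}$ converge in law, as $\epsilon\to0$, to copies of one Bernoulli$(1/(m+1))$ bit. Since $N$ is unlinked, its members cannot share a nonconstant bit in a network with constant $T$. By compactness, for small $\epsilon$ neither arm is the law of such a network.

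In a null network, condition on $T=1$. The components of $\Omega$ remain independent of each other and of $U$. Apply the common source principle given $U$. Since $N$ is unlinked, the shared bit is a function of $U$. But it is also reported by $w$, which sees no component of $U$. It is therefore constant, a contradiction.

**Case 3: (i) holds and $N$ is linked.** Since (b) fails, $S$ is not a descendant of $T$. There is also a minimal nonempty set $K\subseteq N\setminus D$ with $K\cup\{T,Y\}$ unlinked.

If $K=\{z\}$, let $z=T=Y$ be a fair bit. In a null network, $z$ is a function of $\Omega$ and so is independent of $T$, a contradiction.

Otherwise $w\notin K$. Split $K$ into nonempty sets $K_1$ and $K_2$. By minimality, the members of $K_i$ can share a fair bit $z_i$ with $T$ and report it. Let $w$ share a uniform $a\in\{1,2\}$ with $T$ and report it. Take $z_1,z_2,a$ independent, and set $Y=T=z_a$.

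In a null network we have $z_i=z_i(U_i,\Omega)$, where $U_i$ collects the components of $U$ seen by all of $K_i$. The families $U_1$ and $U_2$ are disjoint. Also $a=a(\Omega,T)$.

Let $\Omega'$ be an independent copy of $\Omega$, and put $z_2'=z_2(U_2,\Omega')$. Then $z_1$ and $z_2'$ are independent fair bits, and $(z_2',T)$ has the law of $(z_2,T)$. Hence

$$P(T\ne z_1)+P(T\ne z_2')=\tfrac12=P(z_1\ne z_2').$$

It follows that $z_1$ and $z_2'$ are almost surely not both different from $T$.

Suppose that each $z_i$ had a nondegenerate law given $U_i$ with positive probability. Then, by independence, both would differ from $T$ with positive probability. So one of them, say $z_2$, is a function of $U$ alone.

If $a(\Omega,t)=2$ had positive probability for some $t$, then $z_2=t$ would hold almost surely on $\{T=t\}$. This is false under $Q$. Hence $a=1$ almost surely, contradicting that $a$ is uniform.

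In every case $Q$ is not imitable, and Lemma 2(2) completes the proof. ∎
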